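# The Order-Averaged Modified Cholesky Decomposition Determines the Precision Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** When variables have no natural order, ensemble methods estimate the modified Cholesky factors of a precision matrix under many random orders and average them. We ask how much information the averaged factors retain, and show that they retain all of it. The averaged triangular factor alone determines the correlation matrix and the conditional independence graph. Together with the averaged residual variances, it determines the precision matrix. On well-conditioned matrices this correspondence is bi-Lipschitz in the spectral and Frobenius norms, with constants independent of the dimension. In the spectral norm, no single order has this property. We invert the correspondence by an iteration with a dimension-free linear rate, and obtain sharp bounds on the spectrum of the averaged factor. We also show that the existing practice of multiplying the averaged factors is asymptotically biased for every non-diagonal precision matrix, and determine the order of the bias.

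## 1 Introduction

Regression is a convenient route to a precision matrix. Suppose that $X=(X_1,\dots,X_p)'$ has mean zero and positive definite covariance matrix $\Sigma$, and write $\Omega=\Sigma^{-1}$. Regressing each variable on its predecessors gives the modified Cholesky decomposition (MCD) $\Omega=T'D^{-1}T$, which Pourahmadi (1999) [16] made a standard modelling tool. Both factors depend on the order of the variables.

Several methods remove this dependence by averaging. Zheng et al. (2017) [19] averaged covariance estimates over random orders, and Kang et al. (2025) [11] optimized the weights of that average. Kang and Deng (2017) [10] instead averaged the estimates of $T$ and of $D$, and then multiplied the averages. Cao and Zhang (2019) [3] used the same construction with Bayesian estimates. The analysis in [10] treats the factors from different orders as estimates of a common pair $(T,D)$. Each order in fact has its own target, so the averages estimate a new pair $(\bar T,\bar D)$. To our knowledge this pair has not been studied.

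This leads to our question: *do regression coefficients and residual variances, once averaged over all orders, still determine $\Omega$, and do they do so stably?* The matrix $\bar T$ is not triangular, so the usual recursion is unavailable. Even its invertibility is unclear, since the average over two orders can be singular.

For one order, the stability question is settled. The derivative of $T$ at $\Omega=I$ is triangular truncation, whose norm is of order $\log p$ by Kwapień and Pełczyński (1970) [13]. Drmač, Omladič and Veselić (1994) [5] and Edelman and Mascarenhas (1995) [6] studied the resulting logarithmic loss in spectral-norm perturbation bounds. Order-free parametrizations have been obtained by other means. Archakov and Hansen (2021) [1] used the matrix logarithm, and Hansen and Tong (2026) [8] used a spectral function of a rescaled correlation matrix. Those constructions do not concern averaged regressions.

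In this work we answer the question affirmatively and show that averaging removes the factor $\log p$. We also identify the limit of the estimator in [10]. It differs from $\Omega$, so Theorem 1 of [10] does not hold as stated.

Some of our tools are classical. The weights that arise are those of Shapley (1953) [17], and we use the integral form due to Owen (1972) [15]. Kruskal (1987) [12] averaged over orderings to measure variable importance. Averages of oblique coordinate projections, and the positivity of their eigenvalues, appear in the randomized linear solvers of Gower and Richtárik (2015) [7]. Our uniqueness argument is related to the uniqueness of Gaussian extremizers in Bennett et al. (2008) [2]. The main technical step is a matrix inequality, Lemma 2, which yields the spectral-norm inverse bound.

Section 2 reviews the ensemble estimator, and Section 3 describes the reconstruction. Section 4 states the results. Exact examples are given in Section 5 and a discussion in Section 6. All proofs are in the Appendix.

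## 2 Revisit of the Ensemble Cholesky Estimator

For an order $\pi$, let $\epsilon_j$ be the residual of $X_j$ after linear regression on its predecessors, and let $d_j=\operatorname{Var}(\epsilon_j)$. Keeping the original labels of the variables, define $T_\pi$ by $T_\pi X=\epsilon$, and let $D_\pi$ be diagonal with entries $d_j$. Then $\Omega=T_\pi'D_\pi^{-1}T_\pi$ for every $\pi$. For a uniformly random order, put
$$
\bar T(\Omega)=\mathbb E\,T_\pi,\qquad \bar D(\Omega)=\mathbb E\,D_\pi,\qquad \Phi(\Omega)=\bar T'\bar D^{-1}\bar T .
$$

Kang and Deng [10] draw independent uniform orders $\pi_1,\dots,\pi_M$, compute Lasso estimates $\hat T_k,\hat D_k$, and form
$$
\tilde T=\frac1M\sum_{k=1}^M\hat T_k,\qquad \tilde D=\frac1M\sum_{k=1}^M\hat D_k,\qquad \tilde\Omega=\tilde T'\tilde D^{-1}\tilde T, \tag{2.1}
$$
with optional thresholding of $\tilde T$. The population version of $\tilde\Omega$ is $\Phi(\Omega)$. Two variables already show that it can differ from $\Omega$:
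$$
\Omega=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\quad
\bar T=\begin{pmatrix}1&1/4\\1/4&1\end{pmatrix},\quad
\bar D=\frac76I,\quad
\Phi(\Omega)=\frac1{56}\begin{pmatrix}51&24\\24&51\end{pmatrix}. \tag{2.2}
$$

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. The diagonal and off-diagonal parts of $A$ are $\operatorname{diag}(A)$ and $\operatorname{off}(A)$, and $\operatorname{sym}(A)=(A+A')/2$. For $h\ge1$, let
$$
\mathcal P_h=\{\Omega=\Omega':\ h^{-1}I\preceq\Omega\preceq hI\}.
$$
The letter $K$ denotes a positive constant that depends only on $h$ and may change between occurrences. It never depends on $p$.

## 3 The Proposed Reconstruction

For $S\subseteq\{1,\dots,p\}$, let $R_S=R_S(\Omega)$ be the inverse of the principal submatrix $\Omega_{SS}$, padded with zeros to size $p\times p$, with $R_\emptyset=0$. For $s=|S|\ge1$, put
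$$
w_S=\frac{(s-1)!\,(p-s)!}{p!},\qquad C(\Omega)=\sum_{S\ne\emptyset}w_SR_S(\Omega).
$$
The matrix $C$ is the gradient of the Hart–Mas-Colell potential [9] of the game $S\mapsto\log\det\Omega_{SS}$. Lemma 1 shows that
$$
\bar T=C\,\Omega,\qquad \bar D=\operatorname{diag}(C). \tag{3.1}
$$
Thus $\bar T\Sigma$ is symmetric and positive definite, although the individual matrices $T_\pi\Sigma$ are generally not symmetric.

Only the diagonal of $C$ is observed, so (3.1) does not give $\Omega$ directly. We recover it as follows. The constants $a,\mu,\kappa>0$ depend only on $h$ and are specified in the proof of Theorem 2.

**Algorithm 1.**

**Step 1**: Input a matrix $T$, a diagonal matrix $D$ and a bound $h$. Set $W=h^{-1}I$.

**Step 2**: Evaluate $\bar T(W)$ and $\bar D(W)$, either exactly or by averaging over $M_1$ fresh random orders. Set $\Delta_T=T-\bar T(W)$ and $\Delta_D=D-\bar D(W)$.

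**Step 3**: Replace $W$ by $W+\kappa F$, where
$$
F=\operatorname{sym}(W\Delta_T)+\mu\,W\operatorname{diag}(aW\Delta_T-\Delta_D)\,W. \tag{3.2}
$$

**Step 4**: Repeat Steps 2 and 3. Denote the matrix after $t$ updates by $W_t$.

With random orders, one update costs $O(M_1p^3)$ operations.

## 4 Identifiability, Stability and Consistency

Our main result is the following.

**Theorem 1.** *Let $\Omega_0,\Omega_1$ be positive definite, and put $\Delta_T=\bar T(\Omega_1)-\bar T(\Omega_0)$ and $\Delta_D=\bar D(\Omega_1)-\bar D(\Omega_0)$.*

*(a) We have $\Delta_T=0$ if and only if $\Omega_1=Z\Omega_0$, where $Z$ is positive, diagonal and constant on each connected component of the graph of $\Omega_0$. If also $\Delta_D=0$, then $\Omega_1=\Omega_0$.*

*(b) If $\Omega_0,\Omega_1\in\mathcal P_h$, then*
$$
\|\Delta_T\|\le2h^3\|\Omega_1-\Omega_0\|,\qquad \|\Delta_D\|\le h^2\|\Omega_1-\Omega_0\|,
$$
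*and the same inequalities hold in the Frobenius norm.*

*(c) If $\Omega_0,\Omega_1\in\mathcal P_h$, then*
$$
\|\Omega_1-\Omega_0\|\le K(\|\Delta_T\|+\|\Delta_D\|),\qquad
\|\Omega_1-\Omega_0\|_F\le5h^5\|\Delta_T\|_F+h^2\|\Delta_D\|_F .
$$

By (a), $\bar T$ determines all correlations and partial correlations. By (b) and (c), estimating $\Omega$ and estimating $(\bar T,\bar D)$ have the same minimax risk over any subset of $\mathcal P_h$, in either norm, up to factors depending on $h$. To see this, project an estimator onto $\mathcal P_h$ or onto its image. For a single order and $h>1$, the spectral-norm constant in (b) would be at least of order $\log p$.

The inverse can be computed from a fixed starting point and from inexact input.

**Theorem 2.** *There are positive $a,\mu,\kappa,\eta_0$ and $c\in(0,1)$, depending only on $h$, with the following property. Suppose that $\Omega\in\mathcal P_h$ and*
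$$
\|T-\bar T(\Omega)\|+\|D-\bar D(\Omega)\|\le\eta\le\eta_0 .
$$
*Suppose also that, in every execution of Step 2, the spectral norms of the two evaluation errors sum to at most $\eta$. Then all iterates of Algorithm 1 lie in $\mathcal P_{2h^3}$, and*
$$
\|W_t-\Omega\|\le h(1-c)^t+K\eta .
$$

The next result needs no conditioning assumption. Let $\theta_i=\sum_{k=i}^p1/k$ be the Savage scores, and let $\gamma$ be Euler's constant.

**Theorem 3.** *For every positive definite $\Omega$, the matrix $\bar T(\Omega)$ is similar to a positive definite matrix, and its eigenvalues are majorized by $(\theta_1,\dots,\theta_p)$. In particular they lie in $[1/p,\theta_1]$, and*
$$
(\det\bar T)^{1/p}\ge(\theta_1\cdots\theta_p)^{1/p}>e^{-\gamma}.
$$
*These bounds are sharp. For every $p$, the vector $(\theta_i)$ is a limit of such spectra, and $(\theta_1\cdots\theta_p)^{1/p}\to e^{-\gamma}$ as $p\to\infty$.*

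Thus $\Phi(\Omega)$ is always positive definite. However, it equals $\Omega$ only when $\Omega$ is diagonal.

**Theorem 4.** *For every $\Omega\in\mathcal P_h$, we have $\Phi(\Omega)\preceq\Omega$ and*
$$
K^{-1}\|\operatorname{off}(\Omega)\|^2\le\|\Omega-\Phi(\Omega)\|\le K\|\operatorname{off}(\Omega)\|^2 .
$$

The ordering is an instance of the operator Schwarz inequality of Lieb and Ruskai (1974) [14]. The two-sided bound is specific to random orders.

We finally compare the two ways of using the averages in (2.1). Here $h$ is fixed, $p$ and $M$ may vary with the sample size $n$, and the orders are independent of the data.

**Theorem 5.** *Let $\Omega\in\mathcal P_h$, and assume one of the following.*

*(i) The single-order estimates satisfy $M^{-1}\sum_k(\|\hat T_k-T_{\pi_k}\|+\|\hat D_k-D_{\pi_k}\|)=O_p(\rho_n)$.*

*(ii) They are least squares estimates from $n$ independent $N(0,\Sigma)$ observations, and $\rho_n=\sqrt{p/n}$.*

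*Suppose that $\eta_n=\rho_n+\sqrt{\log(2p)/M}\to0$. Apply Algorithm 1 to $(\tilde T,\tilde D)$, with $L=\lceil c^{-1}\log(1/\eta_n)\rceil$ updates and $M_1=\lceil\eta_n^{-2}\log(2pL)\rceil$. Then*
$$
\|\tilde\Omega-\Phi(\Omega)\|=O_p(\eta_n),\qquad \|W_L-\Omega\|=O_p(\eta_n).
$$

## 5 Examples

*Example 1 (inconsistency).* Let $\Omega$ consist of $p/2$ diagonal copies of the matrix in (2.2). Take $n=p^2$ and $M=p$, with zero Lasso penalties and zero threshold. These choices satisfy the assumptions of Theorem 1 of [10]. The map $\Phi$ acts blockwise, so Theorem 5 gives $\|\tilde\Omega-\Omega\|\to9/56$ in probability. Hence $\tilde\Omega$ is inconsistent in the Frobenius norm as well. The reconstruction $W_L$, computed from the same averages, is consistent in the spectral norm.

*Example 2 (a singular average).* Let $\operatorname{Var}X_2=1$, $\operatorname{Var}X_3=25$ and $\operatorname{Cov}(X_2,X_3)=4$. Put $X_1=-X_2-X_3+\sigma\zeta$, where $\zeta$ is an independent standard normal variable. Average $T_\pi$ over the two orders $(2,1,3)$ and $(3,1,2)$. The limits of this average as $\sigma\to0$ and as $\sigma\to\infty$ are
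$$
\begin{pmatrix}1&5/2&29/50\\1/2&1&1/2\\1/2&1/2&1\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}1&5/2&29/50\\0&1&-2/25\\0&-2&1\end{pmatrix}.
$$
Their determinants are $-1/50$ and $21/25$, so the average is singular for some $\sigma>0$. Theorem 3 therefore does not extend to arbitrary mixtures of orders.

## 6 Discussion

Averaging the MCD over all orders preserves the precision matrix and removes the logarithmic spectral-norm instability of a single order. The bias of (2.1) arises only when the averages are multiplied. That step shrinks $\Omega$ in the positive semidefinite order, which may help explain the good small-sample results reported in [10]. The bias does not affect methods that average the matrix estimates themselves.

The results have three limitations. First, the pair $(\bar T,\bar D)$ ranges over a lower-dimensional set, so it is not an unconstrained parametrization. Second, Theorem 5 transfers the accuracy of its input and does not claim a new minimax rate for $\Omega$. Third, the constants in Theorem 2, and hence the spectral-norm constant in Theorem 1(c), are polynomial in $h$ but very conservative. We have not studied practical tuning of Algorithm 1.

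## 7 Appendix

Let $e_j$ be the $j$th coordinate vector and $I_S$ the coordinate projection onto $\mathbb R^S$. Write $\mathbb E_u$ for expectation over a random set $S$ that contains each index independently with probability $u$. Sums weighted by $w_S$ exclude $S=\emptyset$.

**Lemma 1.**

*(i) For $i\ne j$, we have $\sum_{S\ni j}w_S=1$ and $\sum_{S\ni j,\,S\not\ni i}w_S=1/2$. If $f(\emptyset)=0$, then*
$$
\sum_Sw_Sf(S)=\int_0^1\mathbb E_uf(S)\,\frac{du}u .
$$

*(ii) We have $R_S(\Omega)\Omega+\Sigma R_{S^c}(\Sigma)=I$. For $j\notin S$,*
$$
R_{S\cup j}\,e_j=(R_{S\cup j})_{jj}\,(e_j-R_S\Omega e_j).
$$

*(iii) If $S$ consists of $j$ and its successors in $\pi$, then $e_j'T_\pi=e_j'R_S\Omega$ and $d_j=(R_S)_{jj}$. Consequently (3.1) holds.*

*(iv) If $\Omega\in\mathcal P_h$, then $h^{-1}I_S\preceq R_S\preceq hI_S$, the matrices $C,D_\pi,\bar D$ lie in $\mathcal P_h$, and $\|T_\pi\|\le h$.*

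*(v) If $0\prec U\preceq V$ and $B=V-U$, then*
$$
R_S(U)-R_S(V)=R_S(U)BR_S(V)\succeq R_S(V)BR_S(V).
$$

**Proof of Lemma 1.** (i) For each $j\in S$, the weight $w_S$ is the probability that $j$ and its successors form the set $S$. This gives the two sums. The integral follows from $w_S=\int_0^1u^{s-1}(1-u)^{p-s}du$.

(ii) The first identity holds on each of the complementary subspaces $\mathbb R^S$ and $\Sigma\mathbb R^{S^c}$. Both sides of the second are vectors $x$ supported on $S\cup j$ with $(\Omega x)_S=0$, and they have the same $j$th coordinate. These conditions determine $x$.

(iii) By (ii), $R_S\Omega X$ is the residual of $X$ after regression on $X_{S^c}$. Its covariance matrix is $R_S\Omega R_S=R_S$. Averaging each row over $\pi$ gives (3.1), because row $j$ of $R_S$ vanishes when $j\notin S$.

(iv) Principal submatrices inherit the eigenvalue bounds, and $\sum_Sw_SI_S=I$. Also $T_\pi'T_\pi\preceq hT_\pi'D_\pi^{-1}T_\pi\preceq h^2I$.

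(v) The equality is the resolvent identity. Applying it again shows that the two sides of the inequality differ by $R_S(V)BR_S(U)BR_S(V)\succeq0$. $\square$

For $H\ge1$ and $0<\varepsilon<1$, define
$$
a=\Big(\frac{8H^6}{\varepsilon}\Big)^2,\qquad
\tau=\Big(\frac{\varepsilon}{24aH^8}\Big)^2,\qquad
\mu=\frac{\varepsilon\tau}{36a^2H^8},\qquad
\kappa=\frac{\mu\varepsilon}{H^4}. \tag{7.1}
$$

**Lemma 2.** *Let $U\preceq V$ lie in $\mathcal P_H$, and let $W$ be either $U$ or $V$. Put*
$$
B=V-U,\qquad G=C(U)-C(V),\qquad E=\bar T(U)-\bar T(V).
$$
*Then*
$$
N:=\operatorname{sym}(WE)+\mu W\operatorname{diag}(aWE-G)W\ \succeq\ -\mu\varepsilon\|B\|I-\kappa^{-1}B .
$$

**Proof of Lemma 2.** Write $\beta=\|B\|$ and $R_S=R_S(V)$. We repeatedly use $\|Bx\|^2\le\beta\,x'Bx$. By Lemma 1(iv) and (v),
$$
0\preceq\sum_Sw_SR_SBR_S\preceq G\preceq HI. \tag{7.2}
$$
Fix a unit vector $v$, and put $z=Wv$ and $q=z'Gz\ge0$. Then $\|z\|\le H$.

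*Step 1: replacing $E$ by $G$.* By (3.1),
$$
E=GU-C(V)B=GV-C(U)B .
$$
Apply the form beginning with $GW$ to $v$. Apply the second form to $e_j$, noting that $We_j$ is $Ve_j$ or $Ve_j-Be_j$. This gives
$$
v'WEv\ge q-H^2\|Bv\|,\qquad (WE)_{jj}\ge(VGV)_{jj}-2H^2\|Be_j\|. \tag{7.3}
$$

*Step 2: the diagonal of $G$.* Fix $j$ and let $x_S=R_SVe_j$, so that $\|x_S\|\le H^2$ and $x_\emptyset=0$. Lemma 1(ii), (iv) and (v) give
$$
G_{jj}=\sum_{S\not\ni j}w_{S\cup j}\,e_j'R_{S\cup j}(U)BR_{S\cup j}e_j
\le H^2\|Be_j\|+H^2\sum_{S\not\ni j}w_{S\cup j}\|Bx_S\| .
$$
The weights $w_{S\cup j}$ give mass $1/p$ to each size $s=0,\dots,p-1$. Sets with $p-s<a^{-1/2}p$ therefore have total mass at most $a^{-1/2}$. They contribute at most $H^4a^{-1/2}\beta$ to the last term.

For the remaining nonempty sets, $w_{S\cup j}/w_S=s/(p-s)\le a^{1/2}$, and
$$
H^2\|Bx_S\|\le a^{1/2}x_S'Bx_S+\tfrac14H^4a^{-1/2}\beta .
$$
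By (7.2), $\sum_Sw_Sx_S'Bx_S\le(VGV)_{jj}$. Hence
$$
G_{jj}\le a(VGV)_{jj}+H^2\|Be_j\|+2H^4a^{-1/2}\beta .
$$
Combining this with (7.3) and $a\ge1$ gives
$$
a(WE)_{jj}-G_{jj}\ge-3aH^2\|Be_j\|-2H^4a^{-1/2}\beta. \tag{7.4}
$$

*Step 3: small sets control the diagonal of $B$.* Let $b=\sum_jz_j^2B_{jj}$ and $y=\operatorname{diag}(V)^{-1}z$, so that $\|y\|\le H^2$. Since $R_SVI_S=I_S$,
$$
R_Sz-I_Sy=-R_SI_S\operatorname{off}(V)I_Sy .
$$
Under $\mathbb E_u$, coordinate $i$ of $\operatorname{off}(V)I_Sy$ is independent of the event $i\in S$. Also $\|\operatorname{off}(V)\|\le H$. Therefore
$$
\mathbb E_u\|R_Sz-I_Sy\|^2\le H^2u\,\mathbb E_u\|\operatorname{off}(V)I_Sy\|^2\le H^8u^2 .
$$
On the other hand,
$$
\mathbb E_u\,y'I_SBI_Sy=u^2y'By+u(1-u)\sum_jy_j^2B_{jj}\ge u(1-u)\,b/H^2 .
$$
Now use $y'I_SBI_Sy\le2z'R_SBR_Sz+2\beta\|R_Sz-I_Sy\|^2$. For $0<u\le\tau\le1/2$, we obtain
$$
\frac{b}{2H^2}\le\frac2u\,\mathbb E_u\,z'R_SBR_Sz+2H^8u\beta .
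$$
Integrating over $(0,\tau)$, and applying Lemma 1(i) and (7.2), gives $b\le4H^2q/\tau+2H^{10}\tau\beta$. By the Cauchy–Schwarz inequality,
$$
\sum_jz_j^2\|Be_j\|\le H\sqrt{\beta b}\le2H^2\sqrt{\beta q/\tau}+2H^6\sqrt\tau\,\beta. \tag{7.5}
$$

*Step 4: conclusion.* By (7.3)–(7.5),
$$
v'Nv\ge\Big(q-6\mu aH^4\sqrt{\beta q/\tau}\Big)-6\mu aH^8\sqrt\tau\,\beta-2\mu H^6a^{-1/2}\beta-H^2\|Bv\| .
$$
The expression in parentheses is at least $-9\mu^2a^2H^8\beta/\tau$. By (7.1), this bound and each of the next two terms equal $-\mu\varepsilon\beta/4$. Finally,
$$
H^2\|Bv\|\le H^2\sqrt{\beta\,v'Bv}\le\tfrac14\mu\varepsilon\beta+\kappa^{-1}v'Bv .
$$
Adding the four bounds proves the lemma. $\square$

We prove Theorem 2 first, because it supplies one inequality of Theorem 1.

**Proof of Theorem 2.** Use (7.1) with $H=2h^3$ and $\varepsilon=H^{-4}/2$, and put $c=\kappa\mu H^{-4}$. Define
$$
r(W)=\|\Omega^{-1/2}(W-\Omega)\Omega^{-1/2}\|,\qquad r_*=1-\frac1{2h^2}.
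$$
Suppose that $r=r(W)\le r_*$. Then $(1-r)\Omega\preceq W\preceq(1+r)\Omega$, and all three matrices lie in $\mathcal P_H$. Let $F_0$ be (3.2) with exact input and exact evaluation. We shall use $\bar T(\lambda\Omega)=\bar T(\Omega)$ and $\bar D(\lambda\Omega)=\lambda^{-1}\bar D(\Omega)$ for $\lambda>0$.

First take $U=(1-r)\Omega$ and $V=W$ in Lemma 2. Then $\Delta_T=E$ and $\Delta_D=\operatorname{diag}(G)-\frac r{1-r}\bar D(\Omega)$, so
$$
F_0=N+\frac{\mu r}{1-r}W\bar D(\Omega)W .
$$
Next take $U=W$ and $V=(1+r)\Omega$. Then $\Delta_T=-E$ and $\Delta_D=-\operatorname{diag}(G)+\frac r{1+r}\bar D(\Omega)$, so
$$
-F_0=N+\frac{\mu r}{1+r}W\bar D(\Omega)W .
$$

In both cases $\|B\|\le2rh\le rH$, and $W\bar D(\Omega)W\succeq h^{-1}H^{-2}I\succeq2H^{-3}I$. By Lemma 2, each right-hand side is bounded below by
$$
\tfrac12\mu rH^{-3}I-\kappa^{-1}B\ \succeq\ \kappa^{-1}(cr\,\Omega-B).
$$
Here $B=W-(1-r)\Omega$ in the first case and $B=(1+r)\Omega-W$ in the second. It follows that
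$$
(1-r+cr)\Omega\preceq W+\kappa F_0\preceq(1+r-cr)\Omega,
$$
that is, $r(W+\kappa F_0)\le(1-c)r$.

The input and evaluation errors change $F_0$ by at most $K\eta$ in norm. Thus, for some $K_1$ depending only on $h$,
$$
r(W_{t+1})\le(1-c)\,r(W_t)+K_1\eta\qquad\text{whenever }r(W_t)\le r_* .
$$
Take $\eta_0=cr_*/K_1$. Since $r(W_0)\le1-h^{-2}\le r_*$, induction gives $r(W_t)\le r_*$ and $r(W_t)\le(1-c)^t+K_1\eta/c$ for every $t$. Finally, $\|W_t-\Omega\|\le h\,r(W_t)$. $\square$

**Proof of Theorem 1.** Choose $h$ with $\Omega_0,\Omega_1\in\mathcal P_h$. Write $C_i=C(\Omega_i)$, $\Sigma_0=\Omega_0^{-1}$ and $Z=\Omega_1\Sigma_0$. Since $R_S(\Omega_1)\Omega_1$ fixes $\mathbb R^S$, Lemma 1(ii) gives
$$
R_S(\Omega_1)\Omega_1-R_S(\Omega_0)\Omega_0
=R_S(\Omega_1)\Omega_1\{I-R_S(\Omega_0)\Omega_0\}
=R_S(\Omega_1)ZR_{S^c}(\Sigma_0).
$$
Hence
$$
\Delta_T=\sum_Sw_SR_S(\Omega_1)\,Z\,R_{S^c}(\Sigma_0). \tag{7.6}
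$$
By Lemma 1(i) and (iv),
$$
\operatorname{tr}(Z'\Delta_T)\ge h^{-2}\sum_Sw_S\|I_SZI_{S^c}\|_F^2=\frac1{2h^2}\|\operatorname{off}(Z)\|_F^2 .
$$
The diagonal of $\Delta_T$ is zero, so the left side is at most $\|\operatorname{off}(Z)\|_F\|\Delta_T\|_F$. Thus
$$
\|\operatorname{off}(Z)\|_F\le2h^2\|\Delta_T\|_F. \tag{7.7}
$$

Next, (3.1) gives $\Delta_T\Sigma_0=(C_1-C_0)+C_1(Z-I)$. Taking diagonals,
$$
\bar D(\Omega_1)\operatorname{diag}(Z-I)=\operatorname{diag}(\Delta_T\Sigma_0)-\Delta_D-\operatorname{diag}\{C_1\operatorname{off}(Z)\}.
$$
With (7.7), this yields $\|Z-I\|_F\le5h^4\|\Delta_T\|_F+h\|\Delta_D\|_F$. The Frobenius bound in (c) follows from $\Omega_1-\Omega_0=(Z-I)\Omega_0$.

For (a), (7.6) and (7.7) show that $\Delta_T=0$ exactly when $Z$ is diagonal. Such a $Z$ is positive, and symmetry of $Z\Omega_0$ forces $Z_{ii}=Z_{jj}$ whenever $(\Omega_0)_{ij}\ne0$. The last assertion of (a) follows from the Frobenius bound.

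For (b), the derivative of $C$ at a point of the convex set $\mathcal P_h$ is $-\Psi$, where $\Psi(A)=\sum_Sw_SR_SAR_S$. This map preserves the positive semidefinite order and satisfies $\Psi(I)\preceq h^2I$. Hence $\|\Psi(A)\|\le h^2\|A\|$ for symmetric $A$. In particular, its eigenvalues on symmetric matrices are at most $h^2$ in absolute value. It is self-adjoint for the trace inner product, so also $\|\Psi(A)\|_F\le h^2\|A\|_F$. Thus $C$ is $h^2$-Lipschitz on $\mathcal P_h$ in both norms. Part (b) follows from
$$
\Delta_D=\operatorname{diag}(C_1-C_0),\qquad \Delta_T=(C_1-C_0)\Omega_1+C_0(\Omega_1-\Omega_0).
$$

For the spectral bound in (c), put $\eta=\|\Delta_T\|+\|\Delta_D\|$. If $\eta>\eta_0$, then $\|\Omega_1-\Omega_0\|\le h\le h\eta/\eta_0$. Otherwise, run Algorithm 1 with input $(\bar T(\Omega_1),\bar D(\Omega_1))$ and exact evaluation. Theorem 2 applied to $\Omega_1$ gives $W_t\to\Omega_1$. Applied to $\Omega_0$, it gives $\limsup_t\|W_t-\Omega_0\|\le K\eta$. $\square$

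**Proof of Theorem 3.** The matrix $Q_S=\Omega^{1/2}R_S\Omega^{1/2}$ is the orthogonal projection onto $\Omega^{1/2}\mathbb R^S$. Let $S_k$ consist of the last $k$ indices of a random order. Since $w_S=1/\{s\binom ps\}$,
$$
\Omega^{1/2}\bar T\,\Omega^{-1/2}=\sum_Sw_SQ_S=\mathbb E\sum_{k=1}^p\frac1kQ_{S_k}. \tag{7.8}
$$
For each order the projections are nested, so the inner sum has eigenvalues $\theta_1,\dots,\theta_p$. The sum of the $i$ largest eigenvalues is a convex function of a symmetric matrix, and the trace is linear. This proves the majorization, and $\det\bar T\ge\prod_i\theta_i$ follows by concavity of the logarithm.

The number $\theta_i$ is the mean of the $i$th largest of $p$ independent standard exponential variables. The logarithm of a standard exponential variable has mean $-\gamma$. Jensen's inequality therefore gives $\sum_i\log\theta_i>-\gamma p$. Conversely, $\theta_1\le1+\log p$ and $\theta_i\le\log\{p/(i-1)\}$ for $i\ge2$. Hence
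$$
\limsup_{p\to\infty}\frac1p\sum_i\log\theta_i\le\int_0^1\log\log(1/x)\,dx=-\gamma .
$$

For sharpness, choose an orthogonal matrix $O$ with no vanishing square minor; almost every $O$ qualifies. Let $\Omega^{1/2}=O\Gamma O'$, where $\Gamma$ is diagonal with entries $t^p,\dots,t$. The space $O'\mathbb R^S$ is the graph of a linear map $A$ over the first $s$ coordinates. Then $\Gamma O'\mathbb R^S$ is the graph of the map with entries $t^{k-i}A_{ik}$, where $k\le s<i$. These entries tend to zero as $t\to\infty$, so $O'Q_SO\to I_{\{1,\dots,s\}}$. By (7.8), the spectrum of $\bar T$ tends to $(\theta_i)$. $\square$

**Proof of Theorem 4.** Fix a unit vector $x$ and put $\xi=D_\pi^{-1}T_\pi x$. For a deterministic vector $m$,
$$
\mathbb E(\xi-m)'D_\pi(\xi-m)=x'\Omega x-2m'\bar Tx+m'\bar Dm .
$$
The minimum over $m$ is $x'\{\Omega-\Phi(\Omega)\}x$. Hence $\Phi(\Omega)\preceq\Omega$, and
$$
h^{-1}\min_m\mathbb E\|\xi-m\|^2\le x'\{\Omega-\Phi(\Omega)\}x\le h\min_m\mathbb E\|\xi-m\|^2. \tag{7.9}
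$$

Put $\nu=\|\operatorname{off}(\Omega)\|$ and $\Lambda=\operatorname{diag}(\Sigma)^{-1}$. The resolvent identity and $\|\operatorname{off}(A)\|\le2\|A\|$ give
$$
\|\operatorname{off}(\Sigma)\|\le2\|\Sigma-\operatorname{diag}(\Omega)^{-1}\|\le2h^2\nu,\qquad
\nu/2\le\|\Omega-\Lambda\|\le2h^4\nu. \tag{7.10}
$$

Generate $\pi$ by sorting independent uniform labels $u_1,\dots,u_p$ in decreasing order. Given $u_j=u$, the successor set $S$ of $j$ has the law used in $\mathbb E_u$, conditioned on $j\notin S$. By Lemma 1(ii) and (iii),
$$
\xi_j-(\Omega x)_j=-e_j'\operatorname{off}(\Omega)R_S\Omega x .
$$
For $u\le1/2$, removing the conditioning costs a factor of at most two. Thus
$$
\sum_j\mathbb E\big[\{\xi_j-(\Omega x)_j\}^2\mid u_j=u\big]
\le2\,\mathbb E_u\|\operatorname{off}(\Omega)R_S\Omega x\|^2\le2h^4u\nu^2. \tag{7.11}
$$

For $u\ge1/2$, use the predecessor set $P$, which contains each index other than $j$ with probability $1-u$. The regression formulas give
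$$
\xi_j-(\Lambda x)_j=\frac{x_j(\Sigma_{jj}-d_j)}{d_j\Sigma_{jj}}-\frac{e_j'\operatorname{off}(\Sigma)R_P(\Sigma)x}{d_j},
$$
where
$$
0\le\Sigma_{jj}-d_j=e_j'\operatorname{off}(\Sigma)R_P(\Sigma)\operatorname{off}(\Sigma)e_j\le h .
$$
Hence $\mathbb E[(\Sigma_{jj}-d_j)^2\mid u_j=u]\le h^2(1-u)\|\operatorname{off}(\Sigma)\|^2$. Treating the second fraction as in (7.11), and using (7.10), we obtain
$$
\sum_j\mathbb E\big[\{\xi_j-(\Lambda x)_j\}^2\mid u_j=u\big]\le K_2(1-u)\nu^2, \tag{7.12}
$$
where $K_2\ge2h^4$ depends only on $h$.

For the upper bound, take $m=\Omega x$ in (7.9) and integrate (7.11) and (7.12) over $u$, using $\|\Omega-\Lambda\|\le2h^4\nu$.

For the lower bound, choose $x$ with $\|(\Omega-\Lambda)x\|\ge\nu/2$. Every $m$ is at distance at least $\nu/4$ from some $g\in\{\Omega x,\Lambda x\}$. We have $(\xi_j-m_j)^2\ge\frac12(g_j-m_j)^2-(\xi_j-g_j)^2$. Put $\delta=1/(64K_2)$. Integrate over $u\le\delta$ if $g=\Omega x$, and over $u\ge1-\delta$ otherwise. This gives
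$$
\mathbb E\|\xi-m\|^2\ge\delta\Big(\frac{\nu^2}{32}-K_2\delta\nu^2\Big)=\frac{\delta\nu^2}{64},
$$
and (7.9) completes the proof. $\square$

**Proof of Theorem 5.** We use the matrix Bernstein inequality [18, Theorem 1.6]. For independent centered $p\times p$ matrices $A_1,\dots,A_m$ with $\|A_k\|\le R$, it gives
$$
\Pr\Big(\Big\|\frac1m\sum_kA_k\Big\|\ge x\Big)\le2p\exp\Big(-\frac{mx^2/2}{R^2+Rx/3}\Big).
$$
Fix $W\in\mathcal P_{2h^3}$. By Lemma 1(iv), $T_\pi(W)$ and $D_\pi(W)$ have norm at most $2h^3$. The total error in evaluating $\bar T(W)$ and $\bar D(W)$ from $m$ random orders is therefore bounded by $8h^3$, and it exceeds $x$ with probability at most
$$
4p\exp(-mx^2/K). \tag{7.13}
$$
In case (i), this and the triangle inequality give
$$
\|\tilde T-\bar T(\Omega)\|+\|\tilde D-\bar D(\Omega)\|=O_p(\eta_n). \tag{7.14}
$$

In case (ii), $(\hat T_k,\hat D_k)$ is the MCD of $\hat\Sigma^{-1}$ under $\pi_k$, where $\hat\Sigma$ is the sample covariance matrix. For Gaussian data with $p\le n$, we have $\|\hat\Sigma-\Sigma\|=O_p(\|\Sigma\|\sqrt{p/n})$, with or without centering [4, Theorem II.13]. Thus $\|\hat\Sigma^{-1}-\Omega\|=O_p(\rho_n)$, and $\hat\Sigma^{-1}\in\mathcal P_{2h}$ with probability tending to one. Apply (7.13) conditionally on the data, followed by Theorem 1(b). This again gives (7.14).

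The assertion about $\tilde\Omega$ follows from (7.14), since $\|\bar T\|\le h$ and $\bar D\in\mathcal P_h$.

For the assertion about $W_L$, fix a large number $J$. Eventually $J\eta_n\le\eta_0$. While the input and evaluation errors are at most $J\eta_n$, the induction in Theorem 2 keeps the iterates in $\mathcal P_{2h^3}$. We may therefore apply (7.13) conditionally on the past at each update. The probability that the input error is at most $J\eta_n$ but one of the $L$ evaluation errors exceeds $J\eta_n$ is at most
$$
4pL\exp\{-J^2\log(2pL)/K\}.
$$
This tends to zero as $J\to\infty$, uniformly in $n$. Since $(1-c)^L\le\eta_n$, Theorem 2 and (7.14) give $\|W_L-\Omega\|=O_p(\eta_n)$. $\square$
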